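# A Randomized Algorithm for M-Convex Functions on Jump Systems with a Nearly Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of function evaluations needed to minimize an M-convex function on a finite constant-parity jump system in $n$ variables, when one feasible point is given. Murota and Tanaka proved a bound of $\mathrm O(n^2K_1)$, where $K_1$ is the $l_1$-diameter of the domain. Shioura and Tanaka later obtained a bound of order $n^4$ times the squared logarithm of the diameter. We give a randomized algorithm that always returns a minimizer and makes $\mathrm O(n^2\log^2 n+n\log^4 n\log K)$ evaluations in expectation, where $K=K_1+2$. This is optimal in the worst case up to a factor $\mathrm O(\log^4 n)$. We also give a proximity theorem, and a deterministic algorithm that makes $\mathrm O(n^2\log^2(2+R/n))$ evaluations when a bound $R\ge K_1$ is known.

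## 1 Introduction

M-convex functions on base polyhedra [11] describe the discrete convexity behind network flows and valuated matroids. Murota [12] extended them to constant-parity jump systems. The larger class also covers valuated delta-matroids, and the minimum weight of a $b$-matching as a function of $b$. Its members need not extend to convex functions, because their values can depend on the parities of individual coordinates.

Let $f$ be such a function on a finite jump system $J\subseteq\mathbf Z^V$. Put $n=|V|$ and $K_1=\max\{\|x-y\|_1\mid x,y\in J\}$. Murota and Tanaka [13, Theorem 4.3] showed that steepest descent from a given point of $J$ finds a minimizer with $\mathrm O(n^2K_1)$ evaluations of $f$. They left open the design of a polynomial algorithm and suggested scaling as a candidate. Minamikawa and Shioura [10] determined the exact number of steepest descent iterations. Shioura and Tanaka [16] gave a domain reduction algorithm with the bound $\mathrm O(n^4\log^2\Phi)$, where $\Phi$ is the $l_\infty$-diameter of $J$. To our knowledge this is the best published polynomial bound for jump systems. For the special case of base polyhedra, the scaling algorithms of Shioura [15] and Tamura [17] make $\mathrm O(n^3\log(\Phi/n))$ evaluations, and [15] also gives the bound $\mathrm O((n^3+n^2\log(\Phi/n))\log(\Phi/n)/\log n)$. Long steps in steepest descent are analyzed for that case by Oki and Shioura [14].

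In this paper, we determine the number of evaluations for jump systems up to a power of $\log n$. Given $x^\circ\in J$, our randomized algorithm always finds a minimizer, and its expected number of evaluations is

$$\mathrm O(n^2\log^2n+n\log^4n\,\log K)$$

(Theorem 6.6). Here $K\ge2$ is any upper bound on the $l_1$-distance from $x^\circ$ to a nearest minimizer, for instance $K_1+2$, and it need not be known. Two simple examples show that $\Omega(n^2+n\log K)$ evaluations are necessary (Proposition 3.3). We count evaluations only. Between evaluations the algorithm computes exactly with real numbers and draws uniform random reals.

The algorithm rests on a splitting theorem (Theorem 4.4). A level set of a subgradient defines an inequality valid for the minimizers. If this inequality has a large slack, it gives a good direction in which to move. If the slack is small, the problem almost decomposes along the level set. We do not know which case holds, so we usually move and, with small probability, decompose.

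Several tools are borrowed.

- Decomposition along tight sets is classical for separable functions on base polyhedra [3]. The inequalities behind our splitting theorem resemble those for completely accretive operators [1].
- The moves are exponentiated gradient steps [7] in the hyperbolic form of [4].
- Boundary normals are found by linearizing at a random point, as in Lee, Sidford and Vempala [8].
- The product in Lemma 4.1 is the one in Karger's contraction argument [6].
- Following a greedy choice by a long step is an idea of Hochbaum [5] and Shioura [15].

Section 2 collects definitions and consequences of the exchange axiom, and Section 3 gives the examples for the lower bound. Section 4 proves the proximity and splitting theorems. The deterministic algorithm is presented in Section 5 and the randomized one in Section 6.

## 2 Definitions and Fundamental Properties

We assume $n\ge2$. Let $\chi_v$ be the characteristic vector of $v\in V$. A *unit* is a vector $\pm\chi_v$, and a *pair* is a nonzero sum of two units. There are $2n^2$ pairs. A *sign vector* has entries in $\{0,\pm1\}$. Put $\|x\|_B=\sum_{v\in B}|x(v)|$ and $\|x\|=\|x\|_V$. Distances refer to this norm unless stated otherwise. A vector on $B\subseteq V$ is extended by zero.

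Let $[x,y]$ be the smallest integer box containing $x$ and $y$, and let $\mathrm{Inc}(x,y)$ be the set of units $s$ with $x+s\in[x,y]$.

**Definition 2.1** ([12]). A function $h:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}h$ is *M-convex* if, for all $x,y\in\operatorname{dom}h$ and $s\in\mathrm{Inc}(x,y)$, there is $t\in\mathrm{Inc}(x+s,y)$ with
$$h(x)+h(y)\ge h(x+s+t)+h(y-s-t).$$

The domain is then a constant-parity jump system. All domains in this paper are finite. We write $J=\operatorname{dom}f$, and an evaluation outside $J$ returns $+\infty$. Further notation is as follows.

- $h-p$ is the function $x\mapsto h(x)-\langle p,x\rangle$.
- The *slice* $h^{x,B}$ is the restriction of $h$ to the points that agree with $x$ outside $B$.
- The *face* $h_g$ is the restriction of $h$ to the points of $\operatorname{dom}h$ that maximize $\langle g,\cdot\rangle$.
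- $d(x,h)$ is the distance from $x$ to $\operatorname{argmin}h$.

An exchange keeps both points in $[x,y]$ and preserves their sum. Hence M-convexity is preserved by slices, faces, restriction to boxes, sign changes of coordinates, and addition of linear functions. Moreover:

(Q) An exchange does not increase $\|x-z\|_2^2+\|y-z\|_2^2$, for any fixed $z$. It strictly decreases this sum if $x$ and $y$ differ by at least $3$ in the coordinate of $s$.

We use three known results.

**Theorem 2.2** (Murota [12]). *A point $x\in\operatorname{dom}h$ minimizes an M-convex function $h$ if and only if $h(x+r)\ge h(x)$ for all pairs $r$.*

**Theorem 2.3** (Murota and Tanaka [13, Theorem 4.1(1)]). *Let $h$ be M-convex, $x\in\operatorname{dom}h$, and $s$ a unit. If the unit $t$ minimizes $h(x+s+t)$, then some minimizer $y$ of $h$ satisfies $\langle t,y\rangle\ge\langle t,x+s+t\rangle$.*

**Theorem 2.4** (Bouchet and Cunningham [2]). *The convex hull of a finite jump system is described by linear inequalities whose normals are sign vectors.*

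In the remaining lemmas of this section $h$ is M-convex.

**Lemma 2.5.** *Let $x,y\in\operatorname{dom}h$, $B\subseteq V$, and $k=\|x-y\|_{V\setminus B}$.*

*(1) Some $y'\in\operatorname{dom}h^{x,B}\cap[x,y]$ satisfies $\|y'-y\|_B\le k$.*

*(2) If $y$ minimizes $h^{y,B}$, then some minimizer $y'$ of $h^{x,B}$ satisfies $\|y'-y\|_B\le k$.*

*Proof.* For (1), repeatedly move $y$ toward $x$ by exchanges that start outside $B$.

For (2) we use induction on $k$. Take $s\in\mathrm{Inc}(y,x)$ outside $B$. Suppose first that the slice through $y+s$ is nonempty, and let $z$ minimize it. In an exchange between $y$ and $z$ that starts with $s$, the unit $t$ lies in $B$. The point $z-s-t$ lies in the slice of $y$, so $y+s+t$ minimizes the slice of $z$. We have reduced $k$ by one and moved by one on $B$.

Suppose next that the slice through $y+s$ is empty. An exchange between $y$ and $x$ then gives $y+s+t\in\operatorname{dom}h$ with $t$ outside $B$. Let $z$ minimize the slice through this point. An exchange between $y$ and $z$ that starts with $s$ must use the same $t$, so $y+s+t$ minimizes that slice. We have reduced $k$ by two without moving on $B$. ■

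**Lemma 2.6.** *If $x$ minimizes $h$ and $p\in\mathbf R^V$, then $h-p$ has a minimizer $x+r_1+\dots+r_m$, where $m\ge0$ and the $r_i$ are pairs with $\langle p,r_i\rangle>0$.*

*Proof.* Consider all $(y,\lambda)$ such that $y$ has this form, $0\le\lambda\le1$, and $y$ minimizes $h-\lambda p$. Choose one with $\lambda$ largest and then $\langle p,y\rangle$ largest. Suppose $\lambda<1$. By Theorem 2.2 and finiteness, there is a pair $r$ such that $y+r$ is strictly better than $y$ for $h-\lambda'p$, for values $\lambda'>\lambda$ arbitrarily close to $\lambda$. Then $y+r$ minimizes $h-\lambda p$ and $\langle p,r\rangle>0$, a contradiction. ■

Taking $p=Mg$ with $g$ a sign vector and $M$ large, we obtain:

(F) A minimizer $x$ of $h$ is within distance $2\max_{z\in\operatorname{dom}h}\langle g,z-x\rangle$ of a minimizer of $h_g$.

Applied to the zero function on $\operatorname{dom}h$, this also bounds the distance from any point of $\operatorname{dom}h$ to $\operatorname{dom}h_g$.

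**Lemma 2.7.** *Let $r=s+t$, where $s,t$ are units in different coordinates. Suppose that $x,y\in\operatorname{dom}h$ agree in all other coordinates and that $\langle s,y-x\rangle\ge2$ and $\langle t,y-x\rangle\ge2$. Then*
$$h(x)+h(y)\ge h(x+2r)+h(y-2r).$$

The proof is in Appendix A. Together with the exchange axiom in one variable, the lemma shows that $k\mapsto h(x+2ke)$ is convex on $\mathbf Z$ for $x\in\operatorname{dom}h$ and every unit or pair $e$. This convexity also follows from a recent theorem of Liu [9].

**Lemma 2.8.** *Let $z\in J$ and let $e$ be a unit or a pair. If $\|y-z-ke\|\le k-2$ for some $y\in J$ and some $k$, then $z+2e\in J$. In particular, this holds if $z+(2n+2)e\in\operatorname{conv}J$.*

*Proof.* By Lemma 2.5(1) we may assume that $y$ agrees with $z$ outside $\operatorname{supp}e$. Then $y$ is at or beyond $z+2e$ in each coordinate of $e$. Now apply Lemma 2.7, or convexity in one variable.

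For the last claim, write the given point as an average of points of $J$. Among families of the same size with this average, take one with the least sum of squared Euclidean norms. By (Q), its members differ by at most $2$ in each coordinate. Each member is therefore within distance $2n$ of the average. ■

## 3 Examples

The following two families have the initial point $0$ and the objective $f(x)=-\sum_vx(v)$ on $J$. Both are easily seen to satisfy the exchange axiom.

**Example 3.1.** Let $J=\{0,\chi_u+\chi_v\}$ for unknown distinct $u,v\in V$. Then $K_1=2$, and an evaluation tests at most one of the $\binom n2$ candidates for the minimizer.

**Example 3.2.** Let $J=\prod_v\{0,2,\dots,2a_v\}$ for unknown integers $0\le a_v\le K/(2n)$. Then $K_1\le K$. Different choices have different minimizers, and each evaluation has at most two possible outcomes.

**Proposition 3.3.** *Let $n\ge3$ and $K\ge2$. Every randomized algorithm that always returns a minimizer makes $\Omega(n^2+n\log K)$ expected evaluations on some instance with $K_1\le K$.*

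*Proof.* Fix the random choices of the algorithm and draw the instance uniformly from one family. The first family requires $\Omega(n^2)$ evaluations on average. For the second, the average depth of a binary decision tree gives at least $n\log_2(1+\lfloor K/(2n)\rfloor)\ge n\log_2K-n\log_2(2n)$ evaluations. Finally, $n\log(2n)=\mathrm O(n^2)$. ■

## 4 Proximity and Splitting

Throughout this section $h$ is M-convex. We first show that the distance to a minimizer can be seen, up to a polynomial factor, in two coordinates.

**Lemma 4.1.** *For $x\in\operatorname{dom}h$ and $B\subseteq V$,*
$$d(x,h^{x,B})\le d(x,h)\le\binom n2\max_{|C|=2}d(x,h^{x,C}).$$

*Proof.* Let $y$ be a minimizer nearest to $x$. The first inequality is Lemma 2.5(2).

For $v\in V$, apply that lemma in the other direction, to a minimizer of $h^{x,V\setminus\{v\}}$ nearest to $x$. It gives a minimizer of $h^{y,V\setminus\{v\}}$, which is a minimizer of $h$. Thus
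$$d(x,h)\le d(x,h^{x,V\setminus\{v\}})+2|y(v)-x(v)|.\tag{4.1}$$
For some $v$ the last term is at most $2d(x,h)/n$. Fix this coordinate and repeat. The claim follows from $\prod_{k=3}^n(1-2/k)=1/\binom n2$. ■

For an integer $k\ge0$, consider the following condition, in which $+\infty\ge+\infty$ is regarded as true:
$$h(x+2(k+1)r)\ge h(x+2kr)\quad\text{for all pairs }r.\tag{4.2}$$

**Theorem 4.2** (proximity). *Let $x\in\operatorname{dom}h$. If (4.2) holds, then $d(x,h)\le n^2(4k+2)$. Conversely, (4.2) holds whenever $k\ge d(x,h)$.*

*Proof.* Assume (4.2) and consider a slice in two coordinates. After translating, changing signs and reordering, let $x=0$, and let a nearest minimizer be $y=(a,b)$ with $a\ge b\ge0$. Put $r=(1,1)$.

Suppose $b\ge2k+2$. By Lemma 2.7, $2kr$ is in the domain and
$$h(2kr)+h(y)\ge h(2(k+1)r)+h(y-2r).$$
Since $y-2r$ is not a minimizer, this contradicts (4.2). So $b\le2k+1$. By convexity and (4.2) for the pairs $(\pm2,0)$, the first axis has a minimizer within $4k+2$ of $0$. Now (4.1) gives $a+b\le8k+4$, and Lemma 4.1 proves the first claim.

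For the converse, let $y$ minimize the slice on $\operatorname{supp}r$, with $\|y-x\|\le k$ by Lemma 4.1. Put $z=x+2(k+1)r$. If $z\in\operatorname{dom}h$, then Lemma 2.7, or convexity in one variable, gives $h(z)\ge h(z-2r)$. ■

Although $h$ may have no subgradient at a given point, differences with step two give a subgradient at a nearby point.

**Lemma 4.3.** *Let $x\in\operatorname{dom}h$, and suppose that all points of $\operatorname{dom}h$ agree outside $B$.*

*(1) Suppose $x\pm2\chi_v\in\operatorname{dom}h$ for all $v\in B$, and put $p(v)=(h(x+2\chi_v)-h(x-2\chi_v))/4$. Then $d(x,h-p)\le2n^2$.*

*(2) Let $|B|\ge2$, $\sigma\in\{\pm1\}^B$, $\kappa\ge1$ and $u\in B$. Suppose that $\langle\sigma,z-x\rangle\le\kappa$ for all $z\in\operatorname{dom}h$, and that $x_v=x+2\sigma(v)\chi_v-2\sigma(u)\chi_u\in\operatorname{dom}h$ for all $v\in B$. Put $p(v)=\sigma(v)h(x_v)/2$. Then $d(x,h_\sigma-p)\le4n^2\kappa$.*

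*Proof.* (1) Put $h'=h-p$, so that $h'(x+2s)=h'(x-2s)$ for all units $s$ in $B$. We verify (4.2) with $k=0$. For $r=2s$ it follows from convexity. For $r=s+t$ in two coordinates with $x+2r\in\operatorname{dom}h$, Lemma 2.7 gives
$$h'(x-2s)+h'(x+2r)\ge h'(x+2t)+h'(x).$$
Adding the same inequality with $s$ and $t$ interchanged yields $h'(x+2r)\ge h'(x)$.

(2) We may assume $\sigma=(1,\dots,1)$. Put $h'=h-p-M\sigma$ with $M$ large. This function has the same value at all points $x_v$. Consider its slice on $\{v,w\}\subseteq B$ through $x_w$, with $x_w$ as the origin. Then $x_v=(2,-2)$. A minimizer $y=(a,b)$ nearest to the origin satisfies $0\le a+b\le\kappa$.

If $a\ge2$ and $b\le-2$, Lemma 2.7 for $(0,0)$ and $y$ shows that $y-(2,-2)$ is a nearer minimizer. If $a\le-2$ and $b\ge2$, the lemma for $(2,-2)$ and $y$ shows the same of $y+(2,-2)$. Hence $a,b\ge-1$, and $|a|+|b|\le\kappa+2$.

By Lemma 2.5(2), the parallel slice through $x$ has a minimizer within $\kappa+6$ of $x$. Apply Lemma 4.1 on the ground set $B$. ■

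The next theorem is the key to the randomized algorithm. The number $\mu$ in it is the slack at $y$ of the inequality $\langle g,\cdot\rangle\le\langle g,x\rangle$.

**Theorem 4.4** (splitting). *Suppose that all points of $\operatorname{dom}h$ agree outside $B$. Let $p\in\mathbf R^B$, and suppose that any two minimizers of $h-p$ differ by at most $2$ in each coordinate. Let $g$ be a sign vector with support $S\subseteq B$, put $T=B\setminus S$, and let $\lambda\ge0$ satisfy*
$$g(v)p(v)\ge\lambda\quad(v\in S),\qquad|p(v)|\le\lambda\quad(v\in T).$$
*Let $x$ minimize $h-p$, let $y$ minimize $h$, and put $\mu=\langle g,x-y\rangle$. Then there are minimizers $y_S$ of $(h-\lambda g)^{x,S}$ and $y_T$ of $h^{x,T}$ with*
$$\|y_S-y\|_S+\|y_T-y\|_T\le2\mu+8n.$$

*Proof.* Let $p'$ equal $\lambda g$ on $S$ and $p$ on $T$, and put $p''=p-p'$.

A pair $r$ with $\langle p',r\rangle>0$ contains no unit $-g(v)\chi_v$ with $v\in S$. Hence $\|r\|_S=\langle g,r\rangle$. A pair $r$ with $\langle p'',r\rangle>0$ contains a unit $g(v)\chi_v$ with $v\in S$. Hence $\|r\|_T\le\langle g,r\rangle$.

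By Lemma 2.6, pass from $y$ to a minimizer $y_1$ of $h-p''$, and then to a minimizer $x_1$ of $h-p$. Since $\|x_1-x\|\le2n$,
$$\|y_1-y\|_T+\|x_1-y_1\|_S\le\langle g,x_1-y\rangle\le\mu+2n.$$
The point $y_1$ minimizes $h^{y_1,T}$, because $p''$ vanishes on $T$. Lemma 2.5(2) gives $y_T$ with $\|y_T-y_1\|_T\le\|x_1-y_1\|_S+2n$. Thus $\|y_T-y\|_T\le\mu+4n$.

Now subtract $p'$ first and $p''$ second. The intermediate point $y_2$ minimizes $(h-\lambda g)^{y_2,S}$. The same argument, with $S$ and $T$ interchanged, gives $\|y_S-y\|_S\le\mu+4n$. ■

On a face, the decomposition can be exact.

**Lemma 4.5.** *Suppose that no two points of $\operatorname{dom}h$ differ by a pair with exactly one unit in $C$. If $y$ minimizes $h$, then for every $x\in\operatorname{dom}h$ some minimizer of $h^{x,C}$ agrees with $y$ on $C$.*

*Proof.* Take a minimizer $z$ of $h^{x,C}$ nearest to $y$. If they differ on $C$, an exchange that starts in $C$ has both units in $C$. It produces a nearer minimizer of the slice, a contradiction. ■

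## 5 Long-Step Descent Algorithm

As in [13, Section 4], we break ties between values of $f$ lexicographically. This amounts to adding a small linear function. We may thus assume in this section that $f$ takes distinct values on $J$. Let $x^*$ be its minimizer.

The algorithm has an integer parameter $\alpha\ge1$ and maintains a point $x\in J$. Each element of $V$ is *unmarked*, *marked* or *frozen*. A marked element $v$ has a direction $s_v\in\{\pm\chi_v\}$, a bound $b_v$, and an *excess* $e_v=\langle s_v,x\rangle-b_v\in[0,\alpha]$. It is *short* if $e_v<\alpha$. Let $Q$ be the box of points $z$ that satisfy $\langle s_v,z\rangle\ge b_v$ for marked $v$ and $z(v)=x(v)$ for frozen $v$.

**Long-Step Descent Algorithm**

**S0** Let all elements be unmarked.

**S1** If all elements are frozen, output $x$. If some $v$ is short, put $s=s_v$ and go to S2. Otherwise put $s=-s_v$ for a marked $v$, or $s=\chi_v$ for an unmarked $v$ if none is marked, and go to S3.

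**S2** First for $t=s$, and then for $t=s_u$ for each other short $u$, set $x:=x+k(s+t)$. Here $k\ge0$ is found by bisection so that the new point is in $J$ and has no excess above $\alpha$, while $k+1$ violates one of these two conditions. If $v$ is no longer short, go to S1.

**S3** Find a unit $t$ minimizing $f(x+s+t)$ subject to $x+s+t\in Q$, and set $x:=x+s+t$. Let $\{u\}=\operatorname{supp}t$. If $u$ is unmarked or $t=s_u$, let $u$ be marked with $s_u=t$ and $b_u=\langle t,x\rangle$. Otherwise freeze $u$. Go to S1.

**Lemma 5.1.** *If the initial point is at distance $d$ from $x^*$, the algorithm makes $\mathrm O((n+d/\alpha)\,n\log(2\alpha))$ evaluations. Its output is within $2n(\alpha-1)$ of $x^*$.*

*Proof.* We first claim that when S3 is entered from S2, we have $x+s+s_u\notin J$ for all short $u\ne v$, and either $x+2s\notin J$ or $e_v=\alpha-1$.

If the first search of S2 ends with $e_v=\alpha-1$, no later search moves $x$, because $v$ stays short. The claim then holds. Otherwise the first search ends with $x+2s\notin J$. The search for an element $u$ that stays short ends with $x+s+s_u\notin J$. It remains to see that a later move $x'=x+k(s+t')$ preserves these conditions.

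Apply Lemma 2.5(1) to restore the coordinate of $t'$ to its value in $x$. If $x'+2s\in J$, we obtain $x+js\in J$ with $j\ge2$. This implies $x+2s\in J$, which is false. If $x'+s+t\in J$ with $t$ in a third coordinate, we obtain $x+js+it\in J$ with $i\in\{0,1\}$, $i+j$ even, and $i+j\ge2$. The case $i=0$ has just been excluded. The case $i=1$, $j\ge3$ reduces to it by restoring the coordinate of $t$. Hence $x+s+t\in J$ held already before the move. This proves the claim.

It follows that every update of an existing bound $b_u$ raises it by at least $\alpha$. Also, an element that is frozen in S3 has excess at most $\alpha-1$ at that moment.

Let $y$ be the minimizer of $f$ on $Q$. By Theorem 2.3 it satisfies $\langle t,y\rangle\ge\langle t,x\rangle$ after the move in S3. So $y$ changes only when an element $u$ is frozen, and then $|y(u)-x(u)|\le\alpha-1$. By Lemma 2.5(2), $y$ moves by at most $\alpha-1$ in the other coordinates. At the end $y=x$, which gives the error bound.

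Consider the nonnegative quantity
$$\sum_{v\text{ marked}}(\langle s_v,y\rangle-b_v)+\sum_{v\text{ unmarked}}|y(v)-x(v)|,$$
which is initially $d$. Marking a new element raises it by at most $1$. Freezing raises it by at most $\alpha-1$. Updating a bound lowers it by at least $\alpha$, and S2 leaves it unchanged. Hence S3 is executed at most $3n+d/\alpha$ times.

Each execution of S3 makes at most two elements short. Each execution of S2 either removes a short element or is followed by S3, and it costs $\mathrm O(n\log(2\alpha))$ evaluations. ■

**Theorem 5.2.** *Let $f$ be M-convex on a finite constant-parity jump system $J$. Suppose that $x\in J$ and $R\ge1$ are given, and that all minimizers lie within distance $R$ of $x$; this holds if $R\ge K_1$. Then a minimizer can be found deterministically with $\mathrm O(n^2\log^2(2+R/n))$ evaluations.*

*Proof.* Run the algorithm with $\alpha=\lceil R/(4n)\rceil$. It makes $\mathrm O(n^2\log(2+R/n))$ evaluations and ends within $R/2$ of $x^*$. Halve $R$ and repeat. The first run with $\alpha=1$ returns $x^*$. ■

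## 6 Randomized Splitting Algorithm

Let $x^\circ\in J$ be the given point. We replace $f$ by $f+\varepsilon\|\cdot-x^\circ\|_2^2$ with a sufficiently small $\varepsilon>0$, and keep the name $f$. By (Q), the new function is M-convex. Also by (Q), the minimizers of any slice or face of $f-p$ differ by at most $2$ in each coordinate. The new minimizers are those old minimizers that are nearest to $x^\circ$ in the Euclidean norm.

The algorithm uses function values only to form and compare linear combinations, and only finitely many such comparisons are possible. Thus $\varepsilon$ can be treated symbolically.

Put
$$N=C_0n^4,\qquad\Lambda=5\ln N,\qquad W=N^9,\qquad\eta=\frac1{512\Lambda^2},\qquad\theta=\frac\eta{64\Lambda},$$
where $C_0$ is a sufficiently large absolute integer constant. The constants in the $\mathrm O$-notation of Sections 6.1–6.3 do not depend on $C_0$.

### 6.1 The data of a stage

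A *stage* reduces the distance to a minimizer $y^*$ from $R$ to $R/N^2$. We assume $R\ge N^{132}$ and put
$$D=N^2R,\qquad a=R/N^3,\qquad\kappa=R/N^4,\qquad\rho=R/N^6,\qquad\delta=8n^2\kappa.$$
Note that $\rho\ge W^{14}$ and $ae^\Lambda=D$. For a sign vector $g$, let $\mathrm{sl}_g(x)=\max_{z\in J}\langle g,z-x\rangle$.

The stage is given a *center* $c\in J$, a partition $V=V_0\cup C_1\cup\dots\cup C_k$ in which $V_0$ may be empty, and vectors $\sigma_i\in\{\pm1\}^{C_i}$. Put
$$F=\{z\in\mathbf R^V\mid\langle\sigma_i,z\rangle=0\ (i=1,\dots,k)\},\qquad L=F\cap2\mathbf Z^V.$$
We assume the following.

- **(C1)** $\|c-y^*\|\le R$.
- **(C2)** $\mathrm{sl}_g(c)\ge\rho$ for every sign vector $g$ not orthogonal to $F$.
- **(C3)** Each $\langle\sigma_i,\cdot\rangle$ varies by at most $\kappa$ on $J$.

A *standard basis* of $F$ consists of the units $\chi_v$ for $v\in V_0$ and the pairs $\sigma_i(v)\chi_v-\sigma_i(u_i)\chi_{u_i}$ for $v\in C_i\setminus\{u_i\}$, with $u_i\in C_i$ fixed. To *round* a point of $c+F$ is to round its coefficients in this basis to even integers. This gives a point of $c+L$ within distance $2n$. We use the same terms for other affine spaces of this form.

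For $z\in c+F$, define
$$\gamma(z)=\max\bigl(\{0\}\cup\{\langle g,z-c\rangle/\mathrm{sl}_g(c)\mid g\text{ a sign vector},\ g\not\perp F\}\bigr).$$
This function is convex, $(1/\rho)$-Lipschitz, and positively homogeneous about $c$. By Theorem 2.4, $z\in\operatorname{conv}J$ if and only if $\gamma(z)\le1$.

**Lemma 6.1.** *If $z\in c+L$ and $\gamma(z)\le1-N/\rho$, then $z\in J$.*

*Proof.* Write $z-c=\sum_e2k_ee$ in a standard basis, with signs chosen so that $k_e\ge0$. As $t$ runs from $0$ to $1$, the points $c+\sum_e2\lfloor tk_e\rfloor e$ give a walk from $c$ to $z$. Simultaneous steps are taken one at a time. The walk stays within $4n$ of the segment from $c$ to $z$. So for each point $z'$ on it and each $e$, we have $\gamma(z'+(2n+2)e)\le1$. By Lemma 2.8, every step stays in $J$. ■

### 6.2 Blocks and cuts

A *block* $\mathbf B=(B,x,\sigma,q)$ consists of a nonempty set $B\subseteq V$, a *base point* $x\in J$, a vector $\sigma$ on $B$, and $q\in\mathbf R^V$. The block is *free* if $\sigma=0$ and *tight* if $\sigma\in\{\pm1\}^B$; no other $\sigma$ occurs. Its objective and its space of directions are
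$$h_{\mathbf B}=\bigl((f-q)^{x,B}\bigr)_\sigma,\qquad E_{\mathbf B}=\{z\in\mathbf R^B\mid\langle\sigma,z\rangle=0\}.$$
Applying Lemma 2.5(2) to $f-q-M\sigma$ with $M$ large gives:

(T) If the base point is changed from $x$ to $\tilde x$, every minimizer of the old objective is within $\|x-\tilde x\|$, on $B$, of a minimizer of the new one.

Put $\beta_j=1-1/W+j/W^2$. A counter $j\le3n$ will record how often a new base point has been adopted. Every block will satisfy:

- **(I1)** $E_{\mathbf B}\subseteq F$, $x\in c+L$, $\gamma(x)\le\beta_j$, and $\|x-c\|_\infty\le D+2nj$.
- **(I2)** $\langle\sigma,z-x\rangle\le\kappa$ for all $z\in\operatorname{dom}f^{x,B}$.

The next lemma, proved in Appendix B, lets us work near the boundary of $J$.

**Lemma 6.2.** *Let $\mathbf B$ satisfy (I1) and (I2), and let $\bar w\in x+E_{\mathbf B}$ satisfy $|\bar w(v)-c(v)|\le D$ for $v\in B$. With $\mathrm O(\Lambda)$ evaluations one finds $x'\in(x+E_{\mathbf B})\cap(c+L)$, within $2n$ of the segment from $x$ to $\bar w$, such that $\gamma(x')\le\beta_{j+1}$. One also learns which of the following two cases applies.*

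*(i) $\|x'-\bar w\|\le2n$.*

*(ii) A random choice determines a sign vector $g$ on $B$, not a multiple of $\sigma$, such that $\langle g,\bar w-x'\rangle\ge-2n$ and*
$$\langle g,z-x'\rangle\le\begin{cases}\kappa&(\mathbf B\text{ free}),\\2\kappa&(\mathbf B\text{ tight})\end{cases}\qquad(z\in\operatorname{dom}h_{\mathbf B}).$$

*In case (ii), $g$ is computed by tests that all answer correctly except with probability $3n/W$. With correct answers, the expected number of further evaluations, given $g$, is $\mathrm O(\Lambda+m\log(2|B|/m))$. Here $m=|\operatorname{supp}g|$ for a free block. For a tight block, $m$ is $|B|$ minus the size of a largest level set of $v\mapsto\sigma(v)g(v)$.*

We analyze the process in which these tests never err, and add their error probability at the end. By Lemma 6.1, $x'$ and the points near it that are required in Lemma 4.3 belong to $J$.

In either case we obtain a *cut* $(x',g)$ together with a list of *children*. A child is specified below by its set, its vector $\sigma$ and its vector $q$. Empty children are omitted.

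*Value cut, in case (i).* Compute $p$ for $(f-q)^{x',B}$ at $x'$. Use Lemma 4.3(1) if $\mathbf B$ is free and Lemma 4.3(2) if it is tight.

- If $\mathbf B$ is free and $|B|\ge2$, let $S$ consist of $\lfloor|B|/2\rfloor$ elements with largest $|p(v)|$. Put $\lambda=\min_S|p(v)|$. Let $g$ be the sign of $p$ on $S$, with $+1$ at zeros, and let $g=0$ elsewhere. The children are $(S,0,q+\lambda g)$ and $(B\setminus S,0,q)$.
- If $\mathbf B$ is free and $|B|=1$, do the same with $S=B$. The only child is declared *finished*.
- If $\mathbf B$ is tight, let $S$ consist of $\lfloor|B|/2\rfloor$ elements with largest $\sigma(v)p(v)$, and put $g=\sigma|_S$. The children are $(C,\sigma|_C,q)$ for $C=S$ and $C=B\setminus S$.

*Boundary cut, in case (ii).*

- If $\mathbf B$ is free, the children are $(\operatorname{supp}g,g,q)$ and $(B\setminus\operatorname{supp}g,0,q)$.
- If $\mathbf B$ is tight, the children are $(C,\sigma|_C,q)$ for the two or three level sets $C$ of $v\mapsto\sigma(v)g(v)$.

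A tight block with one element is also called finished.

A *phase* takes an estimate $o\in\mathbf R^V$ of $y^*$ and produces a new estimate $o'$. It maintains $\xi\in\mathbf R^V$, initially zero, and the point $w$ given by
$$w(v)=o(v)+a\sinh\xi(v).$$
It starts with $j=0$ and processes the *initial blocks* $(V_0,0,0)$ and $(C_i,\sigma_i,0)$ in turn. The first has base point $c$. Each later one has the point returned by its predecessor as base point. A phase is either *ordinary* or *closing*.

**Processing of a Block**

**S0** If $\mathbf B$ is finished, set $o'|_B:=x|_B$ and return $x$.

**S1** Let $\bar w\in x+E_{\mathbf B}$ be the point nearest to $w$ in the Euclidean norm. Abort if $|\xi(v)|>\Lambda$ or $|\bar w(v)-c(v)|>D$ for some $v\in B$.

**S2** Apply Lemma 6.2. In case (i) of a closing phase, increase $j$ by one, set $o'|_B:=x'|_B$, and return $x'$. Otherwise form the cut $(x',g)$.

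**S3** With probability $1-\theta$, set $\xi:=\xi-\eta\hat g$ and go to S1. Here $\hat g$ is the orthogonal projection of $g$ onto $E_{\mathbf B}$.

**S4** Otherwise *accept* the cut, increase $j$ by one, and process the children in turn. After a value cut, each child has base point $x'$, and $x'$ is returned. After a boundary cut, the first child has base point $x'$ and each later child starts from the point returned by its predecessor; the last such point is returned.

Every accepted cut divides a set, or makes a free block tight or finished. So at most $2n$ cuts are accepted, and $j\le3n$. By induction, a block returns a point of $x+E_{\mathbf B}$. Hence every base point $x''$ given to a child of a boundary cut agrees with $x'$ outside $B$ and satisfies
$$\langle\sigma,x''\rangle=\langle\sigma,x'\rangle,\qquad\langle g,x''\rangle=\langle g,x'\rangle.\tag{6.1}$$
Conditions (I1) and (I2) now follow by induction from (C3) and Lemma 6.2. A closing phase has no value cuts, so its output $o'$ is the last returned point. In particular, it lies in $J\cap(c+L)$.

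### 6.3 Analysis of a stage

We say that $y\in\mathbf R^V$ *fits* a block if, on $B$, it is within $\delta$ of a minimizer of $h_{\mathbf B}$.

**Lemma 6.3.** *(1) Some $y$ with $\|y-y^*\|\le2n\kappa$ fits all initial blocks, whatever base points they receive.*

*(2) Suppose that $y$ fits $\mathbf B$, let $(x',g)$ be a cut, and put $\mu=\langle g,x'-y\rangle$. Then $y$ can be changed on $B$ by at most $2\mu+\mathrm O(\delta)$ so that it fits every child, whatever base point that child receives in S4. In particular, $\mu\ge-\mathrm O(\delta)$.*

*Proof.* (1) Take the faces of $f$ for $\sigma_1,\dots,\sigma_k$ successively, and call the result $h$. By (F) and (C3), $h$ has a minimizer $y$ within $2n\kappa$ of $y^*$. Likewise every base point is within $2n\kappa$ of some $\tilde x\in\operatorname{dom}h$. A pair joining two points of $\operatorname{dom}h$ is orthogonal to all $\sigma_i$, so Lemma 4.5 applies to each part of the partition. The slice of $h$ through $\tilde x$ on that part is the objective of the initial block with base point $\tilde x$. Now use (T).

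(2) We may first move $y$ on $B$ to a minimizer of $h_{\mathbf B}$. This costs at most $\delta$ and changes $\mu$ by at most $\delta$.

For a value cut, Lemma 4.3 gives a minimizer $\tilde x$ of $h_{\mathbf B}-p$ within $4n^2\kappa$ of $x'$. Apply Theorem 4.4 at $\tilde x$. For a tight block, first replace $p$ by $p+M\sigma$ with $M$ large, which does not change the minimizers; the resulting term $\lambda g$ is constant on the relevant slice. The theorem gives minimizers for the children with base point $\tilde x$, at total distance at most $2\mu+\mathrm O(\delta)$ from $y$. Replace $y$ on $B$ by these minimizers and use (T).

For a boundary cut, put $h=(h_{\mathbf B})_g$. By (F) and Lemma 6.2(ii), we can move $y$ to a minimizer of $h$ at a cost of at most $2\mu+4\kappa$. A pair joining two points of $\operatorname{dom}h$ is orthogonal to $\sigma$ and $g$. Its two units therefore lie in the same child. By Lemma 4.5, for every $\tilde x\in\operatorname{dom}h$, the vector $y$ gives a minimizer for each child with base point $\tilde x$.

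Finally, let $x''$ be the actual base point of a child. By (6.1), (I2) and (F), it is within $2\kappa$ of a point of $\operatorname{dom}h_{\mathbf B}$. That point is within $8\kappa$ of $\operatorname{dom}h$. Since $10\kappa\le\delta$, (T) completes the proof. ■

During a phase we maintain, for the analysis only, a *target* $y$ as in this lemma. It is changed when a cut is accepted. Let $\Gamma$ be the total distance that it has moved, starting from $y^*$. We record three consequences of fitting.

- By (I2), $|\langle\sigma,x-y\rangle|\le\kappa+\delta$ for the block being processed.
- Consequently,
$$\|\bar w-y\|_B\le2\|w-y\|_B+\mathrm O(\delta).\tag{6.2}$$
- For a finished block, $\|o'-y\|_B=\mathrm O(\delta)$. If it is tight, this follows from (I2). If it is free, its objective is $h_{\mathbf B}-p$ for its parent $\mathbf B$, and Lemma 4.3(1) applies.

Define the *level* $\ell(v)$ of an element in a block with set $B$ to be $1+\ln|B|$ if the block is free and not finished, and $\ln|B|$ otherwise. Then $0\le\ell(v)\le\Lambda$. For a cut, let $\Delta(v)\ge0$ be the decrease of $\ell(v)$ that acceptance would cause.

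**Lemma 6.4.** *Every cut satisfies $|\hat g(v)|\le2$ and $\hat g(v)^2\le4\Delta(v)$ for $v\in B$. A phase has $\mathrm O(n/\theta)$ iterations and makes $\mathrm O(n\Lambda/\theta)$ evaluations in expectation.*

*Proof.* In a free block, $\hat g=g$, and $\Delta(v)\ge\ln2$ on $\operatorname{supp}g$. In a tight block, $\sigma(v)\hat g(v)$ is $\sigma(v)g(v)$ minus its mean over $B$. For $v$ in the child with set $C$, this gives
$$|\hat g(v)|\le2(1-|C|/|B|),\qquad 1-|C|/|B|\le\ln(|B|/|C|)=\Delta(v).$$

A value cut costs $\mathrm O(\Lambda+|B|)$ evaluations and has $\sum_v\Delta(v)=\Omega(|B|)$. A boundary cut has $\sum_v\Delta(v)=\Omega(m\log(2|B|/m))$. Indeed, for a free block each element of $\operatorname{supp}g$ loses $1+\ln(|B|/m)$. For a tight block, each child other than a largest one has size at most $\min(m,|B|/2)$.

Thus the expected cost of a cut is $\mathrm O(\Lambda+\sum_v\Delta(v))$. Each cut is accepted independently with probability $\theta$. There are at most $2n$ accepted cuts, and their level decreases sum to at most $n\Lambda$. At most $n$ further iterations end in S2. ■

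A stage consists of $\lceil3\log_2N\rceil$ ordinary phases followed by one closing phase. The first phase starts from $o=c$, and each later one starts from the preceding output.

**Theorem 6.5.** *Under (C1)–(C3), the error-free process makes $\mathrm O(n\Lambda^5)$ expected evaluations in a stage. Except with probability $\mathrm O(n\Lambda/N)$, which includes the probability of an erroneous test, the stage returns $\hat x\in J\cap(c+L)$ with $\|\hat x-y^*\|\le R/N^2$.*

*Proof.* The cost follows from Lemma 6.4. For one phase, define
$$\Phi_v=a\cosh\xi(v)-\xi(v)(y(v)-o(v))+2\Lambda|y(v)-o(v)|,$$
$$\Psi=\sum_v(1+\ell(v)/\Lambda)\,\Phi_v,\qquad Z=\Psi+8\Lambda\Gamma.$$
By S1, we always have $|\xi(v)|\le\Lambda+1$. Hence $\Phi_v$ is $4\Lambda$-Lipschitz in $y(v)$, and
$$\Phi_v\ge a\cosh\xi(v)+|y(v)-o(v)|\ge|w(v)-y(v)|.\tag{6.3}$$

Condition on a cut $(x',g)$. Put $\mu=\max(0,\langle g,x'-y\rangle)$ and $A=\sum_v\Delta(v)\Phi_v$.

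Suppose that $\xi$ is updated. Since $\hat g\in E_{\mathbf B}$, Lemmas 6.2 and 6.3 give
$$\langle\hat g,w-y\rangle=\langle\hat g,\bar w-y\rangle\ge\langle g,\bar w-y\rangle-\kappa-\delta\ge\mu-\mathrm O(\delta).$$
For $|t|\le1$ we have $\cosh(z+t)\le\cosh z+t\sinh z+t^2\cosh z$. The factor $1+\ell(v)/\Lambda$ is constant on $B$ and lies in $[1,2]$. By Lemma 6.4 and (6.3), $Z$ therefore increases by at most
$$-\eta\mu+8\eta^2A+\mathrm O(\delta).$$

Suppose instead that the cut is accepted. Lowering the levels decreases $\Psi$ by $A/\Lambda$. Moving the target increases $Z$ by at most $16\Lambda$ per unit of distance. So $Z$ increases by at most
$$-A/\Lambda+16\Lambda(2\mu+\mathrm O(\delta)).$$

Our parameters satisfy $\theta/\Lambda=8\eta^2$ and $32\Lambda\theta=\eta/2\le(1-\theta)\eta$. Hence the expected increase of $Z$ in an iteration is at most $\mathrm O(\delta)$. An iteration that ends in S2 leaves $Z$ unchanged.

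Initially $Z\le2na+4\Lambda\|o-y^*\|+\mathrm O(n\Lambda\kappa)$. We have $Z\ge0$, and the expected number of iterations is $\mathrm O(n/\theta)$. Also $n\delta/\theta=\mathrm O(n^3\Lambda^3a/N)$ is negligible compared with $na$. By optional stopping, the value of $Z$ when the phase ends or aborts satisfies
$$\mathbb E Z\le3na+4\Lambda\|o-y^*\|.\tag{6.4}$$

An abort implies $Z\ge D/4$. Indeed, $|\xi(v)|>\Lambda$ gives $\Psi\ge ae^\Lambda/2=D/2$. If $|\bar w(v)-c(v)|>D$, then (6.2), (6.3) and (C1) give $D<2\Psi+\mathrm O(\delta)+\Gamma+R$.

An ordinary phase that does not abort has $\|o'-y^*\|\le\Gamma+\mathrm O(n\delta)$. Let $d_i$ be the expectation of the error after $i$ phases, counted as zero after an abort. Then (6.4) gives $d_{i+1}\le d_i/2+na$. Since $d_0\le R$, all $d_i$ are at most $R$, and the last one is at most $3na$. By Markov's inequality, each phase aborts with probability $\mathrm O(\Lambda/N^2)$.

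In the closing phase, (6.2) and (6.3) give
$$\|\hat x-y^*\|\le2\Psi+\Gamma+\mathrm O(n\delta).$$
Its expectation is $\mathrm O(\Lambda na)$ by (6.4). So it exceeds $R/N^2=Na$ with probability $\mathrm O(n\Lambda/N)$. Finally, some test of Lemma 6.2 errs during the stage with probability $\mathrm O(n^2\Lambda^4/W)$. ■

### 6.4 The complete algorithm

It remains to supply (C1)–(C3) for successive stages, and to verify the results.

**Theorem 6.6.** *Let $f$ be an M-convex function on a finite constant-parity jump system $J$, given by an evaluation oracle, and let $x^\circ\in J$ be given. Let $K\ge2$ be any upper bound on the $l_1$-distance from $x^\circ$ to a nearest minimizer; for example, $K=K_1+2$. There is a randomized algorithm, not using $K$, that always returns a minimizer of $f$ and makes*
$$\mathrm O(n^2\log^2n+n\log^4n\,\log K)$$
*evaluations in expectation.*

*Proof.* We maintain a point $x\in J$ and an integer $i$ with the certified bound $d(x,f)\le N^i/4$. While $i>132$, we improve them by a *round* of $m=\min(n,i-131)\ge2$ stages. Let $y^*$ be a minimizer nearest to $x$, and put $R_k=N^{i-k}$ and $\tau_k=R_k/N^5$.

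*The subspaces.* For each pair $r$, let $\alpha_r$ be the largest of $\tau_0,\dots,\tau_{m-1}$ with $x+2\alpha_rr\in J$, or $0$ if there is none. By convexity along $r$, bisection finds all these numbers with $\mathrm O(n^2\log n)$ evaluations.

Stage $k$, for $k=0,\dots,m-1$, uses $R=R_k$ and
$$F_k=\operatorname{span}\{r\mid\alpha_r\ge\tau_k\}.$$
This space has the form required in Section 6.1. To see this, join the coordinates that occur together in one of its generating pairs. On each connected component, the vectors orthogonal to these pairs are either only zero, or the multiples of a single $\pm1$ vector.

If a sign vector $g$ is orthogonal to $F_k$, then $x+2\tau_kr\notin J$ whenever $\langle g,r\rangle\ne0$. Apply Theorem 4.2 to the linear functions $\pm\langle g,\cdot\rangle$ on $J$, with parameter $\tau_k-1$. It shows that $\langle g,\cdot\rangle$ varies by at most $8n^2\tau_k\le\kappa$ on $J$. This proves (C3).

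*The first center.* Put $c_0=x+\sum_r2(\alpha_r/N)r$. Build this point from $x$ by single steps $2r$, taking the pairs in increasing order of $\alpha_r$. Before a step $2r$, the current point is within $8n^2\alpha_r/N\le\alpha_r$ of $x$. Lemma 2.8 with $y=x+2\alpha_rr$ shows that the step stays in $J$. Hence $c_0\in J$.

For each $r$, the points $c_0\pm2(\alpha_r/N)r$ are convex combinations of $x$ and the points $x+2\alpha_{r'}r'$, because $4n^2/N\le1$. For a nonzero sign vector $g$, put $\omega(g)=\max\{\alpha_r\mid\langle g,r\rangle\ne0\}$. The following inequalities then hold for $k=0$:
$$\mathrm{sl}_g(c_k)\ge\Bigl(2-\frac kn\Bigr)\frac{\min(\omega(g),\tau_k)}N,\qquad\|c_k-y^*\|\le\Bigl(\frac12+\frac{2k}N\Bigr)R_k.\tag{6.5}$$
For $k<m$ they imply (C1) and (C2), since $g\not\perp F_k$ means $\omega(g)\ge\tau_k$.

*The later centers.* Suppose that stage $k$ succeeds with output $\hat x$. Obtain $c_{k+1}$ by rounding $\hat x+(c_k-\hat x)/N$ in $c_k+F_k$. Its value of $\gamma$ is at most $1-1/N+2n/\rho$, so $c_{k+1}\in J$ by Lemma 6.1.

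If $g\perp F_k$, then $\mathrm{sl}_g$ is unchanged. Otherwise $\omega(g)\ge\tau_k$ and $\mathrm{sl}_g(c_{k+1})\ge\mathrm{sl}_g(c_k)/N-2n$. Also,
$$\|c_{k+1}-y^*\|\le R_k/N^2+\|c_k-y^*\|/N+2n.$$
Since $\tau_{k+1}\ge2n^2N$, (6.5) holds for $k+1$.

*Verification.* After the $m$ stages, check that $c_m\in J$ and test (4.2) at $c_m$ with parameter $R_m$. If all stages succeeded, the test is passed, by Theorem 4.2. Whenever it is passed,
$$d(c_m,f)\le n^2(4R_m+2)\le N^{i-m+1}/4.$$
We then set $x:=c_m$ and $i:=i-m+1$.

We repeat the round if the test fails, a stage aborts, or a malformed cut occurs. We also stop and repeat it if it exceeds ten times the bound on its expected cost in the error-free process. The probability that some stage fails is $\mathrm O(n^2\Lambda/N)$. Thus an attempt succeeds with probability at least $1/2$, and a round has expected cost $\mathrm O(n^2\log n+mn\log^5n)$.

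*Start and end.* Initially $x=x^\circ$. The perturbed function has $d(x^\circ,f)\le\sqrt nK$. Test (4.2) with parameter $N^l$ for $l=1,2,4,\dots$ until it holds, and put $i=l+1$. Then $i=\mathrm O(1+\log K/\log N)$. These tests cost $\mathrm O(n^2\log i)=\mathrm O(n^2\log n+ni)$ evaluations.

Each round lowers $i$ by $m-1\ge m/2$, and all rounds but the last have $m=n$. The rounds therefore cost $\mathrm O(n^2\log n+in\log^5n)$ in total. Once $i\le132$, all minimizers are within $N^{132}$ of $x$, and Theorem 5.2 finishes with $\mathrm O(n^2\log^2n)$ evaluations. Adding these costs gives the stated bound. ■

By Proposition 3.3, this bound is within a factor $\mathrm O(\log^4n)$ of the optimum, for all $n\ge3$ and $K\ge2$.

## 7 Concluding Remarks

The bounds of Theorems 5.2 and 6.6 apply in particular to M-convex functions on bounded base polyhedra. The constants in Theorem 6.6 are large, and we have not tried to reduce them. Two questions remain open here. One is whether the factor $\log^4n$ can be removed. The other is whether a deterministic algorithm can achieve a coefficient of $\log K$ that is nearly linear in $n$. Our proof uses randomness in an essential way when it decides whether to accept a cut.

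## A Proof of Lemma 2.7

We may assume that $x=(0,0)$, $r=(1,1)$ and $y=(a,b)$ with $a\ge b\ge2$. The sum $a+b$ is even, and we use induction on it. The case $(a,b)=(2,2)$ is an identity.

*Case $(a,b)=(3,3)$.* An exchange that starts with $(1,0)$ leads either to the points $(1,1),(2,2)$, as required, or to $(2,0),(1,3)$. In the second case, move from $(2,0)$ starting with $(-1,0)$. The second unit must be $(0,1)$, and we reach $(1,1),(2,2)$.

*Case $b=2$, $a\ge4$.* Suppose first that $(1,1)$ and $(a-1,1)$ are both in the domain. Exchanges that start with $(0,1)$ must continue with $(1,0)$, and they give
$$h(0,0)+h(a-1,1)\ge h(1,1)+h(a-2,0),$$
$$h(1,1)+h(a,2)\ge h(2,2)+h(a-1,1).$$
Their sum is the claim.

Otherwise, the exchange between $(0,0)$ and $(a,2)$ that starts with $(0,1)$ must lead to $(0,2),(a,0)$. The exchange from $(0,2)$ that starts with $(1,0)$ must then lead to $(2,2),(a-2,0)$, as required.

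*Case $b\ge3$, $a\ge4$.* An exchange shows that $z=(2,0)$ or $z=(1,1)$ is in the domain. Apply the induction hypothesis to $z$ and $y$, and then to $0$ and $z+2r$. We obtain
$$h(z)+h(y)\ge h(z+2r)+h(y-2r),\qquad h(0)+h(z+2r)\ge h(2r)+h(z).$$
Their sum is the claim. ■

## B Proof of Lemma 6.2

For $z\in c+F$ and $1/2\le\beta\le1$, say that $z$ *passes at $\beta$* if the rounding of $c+(z-c)/\beta$ belongs to $J$. This is decided by one evaluation. By Lemma 6.1 and $2N/\rho\le W^{-13}$,

- if $z$ passes, then $\gamma(z)\le\beta+W^{-13}$;
- if $z$ does not pass, then $\gamma(z)\ge\beta-W^{-13}$.

*Finding $x'$.* Put $\beta=\beta_j+W^{-2}/2$. If $\bar w$ passes at $\beta$, let $x'$ be its rounding in $x+E_{\mathbf B}$. This is case (i).

Otherwise, note that $x$ passes and that $\|\bar w-x\|\le4nD\le\rho W$. Bisection on the segment finds a point $b_0$ with $|\gamma(b_0)-\beta|\le2W^{-3}$, using $\mathrm O(\Lambda)$ evaluations. Let $x'$ be its rounding in $x+E_{\mathbf B}$. In both cases $\gamma(x')\le\beta_{j+1}$.

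*Defining $g$.* Fix a standard basis of $E_{\mathbf B}$, and put $b=b_0+\sum_et_ee$, where the $t_e$ are independent and uniform in $[0,\rho W^{-3}]$. Let $g^*$ attain the maximum defining $\gamma(b)$, with a fixed rule for ties. Put
$$s=\mathrm{sl}_{g^*}(c),\qquad\varphi(z)=\langle g^*,z-c\rangle/s.$$
Then $\varphi\le\gamma$. Since $\gamma(b)\ge1/2$, we have $s\le2\|b-c\|\le4nD\le\rho W$. Both $\varphi$ and $\gamma$ are $(1/\rho)$-Lipschitz, so
$$\varphi(b_0)\ge\beta-5nW^{-3}>\beta_j\ge\varphi(x).$$
Thus $\varphi$ increases strictly along the segment from $x$ to $\bar w$. It follows that $g^*$ is not orthogonal to $E_{\mathbf B}$, and that $\langle g^*,\bar w-b_0\rangle\ge0$. For all $z\in J$ we also have
$$\langle g^*,z-x'\rangle\le s(1-\varphi(b_0))+2n\le\rho+2n\le\kappa.$$

Put $g=g^*|_B$, with one exception. If the block is tight and $v\mapsto\sigma(v)g^*(v)$ takes only two values on $B$, let $g$ equal $\sigma$ on the upper level set and $0$ elsewhere. Then $g^*|_B=i_0\sigma+i_1g$ with $i_0\in\{-1,0\}$ and $i_1\in\{1,2\}$. In all cases the inequalities in (ii) follow, using (I2) for the exception.

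*Testing signs.* Put $H=\rho W^{-9}$. Let $\psi$ be a convex function of one variable with Lipschitz constant $2/\rho$, and let $t$ be uniform in an interval of length $l$. Integrating $\psi'$ shows that
$$\mathbb E[\psi(t+H)+\psi(t-H)-2\psi(t)]\le4H^2/(\rho l).$$
Hence
$$X=\sum_e\bigl(\gamma(b+He)+\gamma(b-He)-2\gamma(b)\bigr)$$
has expectation at most $4nW^{-15}$. Except with probability $1/W$, we have $X\le W^{-13}$. Assume this.

The function $z\mapsto(\gamma-\varphi)(b+z)$ is convex and nonnegative, and it vanishes at $0$. Its values at the points $\pm He$ sum to $X$. So it is at most $W^{-13}$ on their convex hull. For an integer vector $z\in E_{\mathbf B}$ with $\|z\|\le W^2$, this hull contains $\rho W^{-11}z$. Therefore
$$\gamma(b+\rho W^{-11}z)\begin{cases}\ge\gamma(b)+W^{-12}&\text{if }\langle g^*,z\rangle\ge1,\\\le\gamma(b)+W^{-13}&\text{if }\langle g^*,z\rangle\le0.\end{cases}$$
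By bisection, compute $\hat\gamma$ within $2W^{-13}$ of $\gamma(b)$, using $\mathrm O(\Lambda)$ evaluations. One test at $\hat\gamma+W^{-12}/2$ then distinguishes the two cases. Testing $z$ and $-z$ determines the sign of $\langle g^*,z\rangle$.

*Computing $g$.* For a free block, put $e_v=\chi_v$. For a tight block, choose $u\in B$ uniformly and put $e_v=\sigma(v)\chi_v-\sigma(u)\chi_u$.

To decide whether a set $A\subseteq B$ contains some $v$ with $\langle g^*,e_v\rangle\ne0$, test the sign for $z=\sum_{v\in A}k_ve_v$. Here the $k_v$ are independent and uniform in $\{1,\dots,W\}$. The answer is wrong with probability at most $1/W$. Descend a balanced binary tree on $B$, entering only the sets for which the answer is yes. At most $2n$ sets are tested. If there are $m'$ such elements $v$, all of them are found with $\mathrm O(m'\log(2|B|/m'))$ tests.

A constant number of further sign tests per element found, on $e_v$ and on differences $e_v-e_{v'}$, determines $g$. For a tight block this uses the fact that there are at most three level sets.

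For a free block, $m'=m$. For a tight block, $m'=m$ if $u$ lies in a largest level set. This fails with probability at most $m/|B|$, and the cost is then $\mathrm O(|B|)$. The expected cost is thus as claimed. The total error probability is at most $(2n+1)/W$. ■
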